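# Validity of COSI by Replacing One Batch at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the main guarantees for the COSI confidence sets of Kuchibhotla, Balakrishnan and Wasserman (2026). One replacement inequality yields both parts of their finite-sample validity theorem. The same inequality gives a multiplicative miscoverage bound for every monotone confidence interval that is valid under symmetry. This reduces their second-order bound for signed-rank intervals to a calculation in two variables, and improves its leading term by a factor of $B-1$, where $B$ is the number of batches. A second replacement argument proves their diameter bound with a smaller constant, without importing a concentration inequality.

## 1. Introduction

A confidence set built from batch estimates can be calibrated without knowing their limiting distribution. It is enough that the estimation errors have a qualitative property, such as zero median or symmetry. In finite samples such a property holds only approximately, and one needs to know how much coverage is lost. Kuchibhotla, Balakrishnan and Wasserman (2026), henceforth KBW, answer this question for their COSI (confidence from scale invariance) framework. Our aim is to reach their answers by a shorter route.

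We first fix the setting. The data are split into $B$ batches, which give independent estimators $\widehat\theta_1,\dots,\widehat\theta_B$ of a functional $\theta(P)$. Throughout,
$$
W_j:=\widehat\theta_j-\theta(P),
$$
and all auxiliary randomization is independent of the data. A miscoverage bound is *additive* if it has the form $\alpha+\text{error}$, and *multiplicative* if it has the form $\alpha(1+\text{error})$.

We take the main theorem of KBW to be their finite-sample validity theorem (Theorem 2.2 there). We also treat its two harder companions: the second-order guarantee under symmetry or normality (Proposition S.3.3 there), and the coverage and diameter theorem in arbitrary dimension (Theorem 5.1 there).

**Review of the Existing Proofs.** COSI extends the HulC of Kuchibhotla et al. (2024) and its generalization by Paul and Kuchibhotla (2024). The only proofs of the three results that we know are those of KBW.

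- **Finite-sample validity.** The additive bound uses the swapping method of Lindeberg (1922). The multiplicative bound uses a separate proposition on Poisson-binomial tails.
- **Symmetry.** KBW condition on the magnitudes $|W_j|$ and expand the miscoverage over all subsets of batches. Odd subsets cancel. A combinatorial analysis of ranks shows that each remaining coefficient is constant on certain cells.
- **Diameter.** KBW smooth an indicator as in Koltchinskii and Mendelson (2015) and apply symmetrization and contraction. They then invoke a concentration inequality of Massart (2000), which rests on the entropy method, and invert Bennett's function.

**Main Contributions and Reading Guide.**

1. Section 2 obtains both parts of the validity theorem by substitution into one inequality. The mechanism is still Lindeberg's. The gain is that one argument replaces two, in a form that also drives Section 3.
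2. Section 3 contains the largest simplification. Placing a little symmetric mass far from the origin converts additive errors into multiplicative ones. With this in hand, only *pairs* of batches need to be examined, and the expansion over subsets disappears.
3. Section 4 treats arbitrary dimension. The concentration step becomes a few lines of convexity, and no function has to be inverted.

All proofs are in the supplement, and none relies on a result of KBW. We do not revisit their two-sided sign-test bound, their applications or their results for dependent data.

## 2. Replacement: Intuition and Description

Let $\psi(v_1,\dots,v_B;\xi)\in\{0,1\}$ be a measurable test with auxiliary randomness $\xi$. A *$j$-section* of $\psi$ is a set $\{v_j:\psi=1\}$ obtained by fixing all the other arguments, including $\xi$. The test sees the law of its $j$-th input only through these sets, so it suffices to compare laws on them.

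**Lemma 2.1 (Replacement).** *Let $V_1,\dots,V_B,L_1,\dots,L_B,\xi$ be independent. Suppose that $a_j\ge1$ and $b_j\ge0$ satisfy*
$$
\mathbb P(V_j\in C)\le a_j\,\mathbb P(L_j\in C)+b_j
$$
*for every $j$ and every $j$-section $C$ of $\psi$. Then*
$$
\mathbb E\psi(V;\xi)\le\Big(\prod_{j=1}^B a_j\Big)\Big(\mathbb E\psi(L;\xi)+\sum_{j=1}^B b_j\Big).
$$

### 2.1 Validity of COSI

Let $\mathfrak P$ be a class of distributions. Let $\phi_\gamma\in\{0,1\}$ be a possibly randomized test that rejects with probability at most $\gamma$ whenever its inputs are independent with laws in $\mathfrak P$. Separate uses of a test are randomized independently. Let $c^*_{B,\alpha}$ be a possibly random integer with $\mathbb P(\mathrm{Binom}(B,1/2)>c^*_{B,\alpha})=\alpha$. The two COSI sets are
$$
\widehat{\mathrm{CI}}^{\mathtt a}:=\big\{\theta:\phi_\alpha(\widehat\theta_1-\theta,\dots,\widehat\theta_B-\theta)=0\big\},
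\qquad
\widehat{\mathrm{CI}}^{\mathtt m}:=\Big\{\theta:\sum_{j=1}^B\phi_{1/2}(\widehat\theta_j-\theta)\le c^*_{B,\alpha}\Big\}.
$$
Let $\mathcal C_j$ be the collection of $j$-sections of $\phi_\alpha$, and put
$$
D_j:=\inf_{L\in\mathfrak P}\,\sup_{C\in\mathcal C_j}\big(\mathbb P(W_j\in C)-\mathbb P(L\in C)\big)_+,
\qquad p_j:=\mathbb E\phi_{1/2}(W_j).
$$

**Theorem 2.2 (Finite-sample Validity).** *For every $B\ge1$, $\alpha\in(0,1)$ and $P$,*
$$
\mathbb P\big(\theta(P)\notin\widehat{\mathrm{CI}}^{\mathtt a}\big)\le\alpha+\sum_{j=1}^BD_j, \tag{1}
$$
$$
\mathbb P\big(\theta(P)\notin\widehat{\mathrm{CI}}^{\mathtt m}\big)\le\alpha\prod_{j=1}^B\max\{1,2p_j\}\le\alpha\exp\Big(2\sum_{j=1}^B(p_j-\tfrac12)_+\Big). \tag{2}
$$

Section S.1 proves the lemma and the theorem. Taking suprema over any collection of distributions $P$ gives the statement in KBW.

## 3. Real-valued Functionals: Symmetry around Zero

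For real-valued $W_j$, measure asymmetry by
$$
\delta_j:=\sup_{u\in\mathbb R}\big|\mathbb P(W_j\le u)-\mathbb P(-W_j\le u)\big|,
\qquad \Delta_j:=\min\{1,2\delta_j\}\ge\delta_j .
$$

### 3.1 Monotone intervals

On a half-line, the law of $W_j$ exceeds its symmetrization by at most $\delta_j/2$. We can cover this excess by adding mass $\delta_j/2$ near each of $+\infty$ and $-\infty$. The enlarged measure is still symmetric, and its total mass is $1+\delta_j$. The use of stochastically extreme laws is classical in robust testing (Huber, 1968; Rieder, 1981). Here we add the mass on both sides, so that the comparison law stays inside the null hypothesis.

**Theorem 3.1.** *Suppose that every section of a test $\psi$ is the complement of an interval, possibly empty or unbounded. Suppose that $\mathbb E\psi(L)\le\alpha$ for all independent $L_1,\dots,L_B$ that are symmetric around zero. Then*
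$$
\mathbb E\psi(W)\le\alpha\prod_{j=1}^B(1+\delta_j).
$$
*If the $W_j$ are atomless, the level condition is needed only for atomless $L_j$.*

The proof is in Section S.2. Equality holds for $\psi=\mathbf 1\{\min_jW_j>0\}$ and $\alpha=2^{-B}$ when $\mathbb P(W_j=\pm1)=(1\pm\delta_j)/2$.

The condition on sections holds for every confidence interval whose endpoints are non-decreasing in each $\widehat\theta_j$. One example is the subset-mean interval of Hartigan (1969). KBW (Section 3.2) leave open how far multiplicative bounds extend beyond signed ranks, and Theorem 3.1 gives a first-order answer for all such intervals.

### 3.2 Signed-rank intervals

Fix scores $0=h(0)<h(1)\le\dots\le h(B)$ and put $N:=\sum_rh(r)$. Define
$$
T(w):=\sum_{1\le i\le j\le B}\big\{h(j-i+1)-h(j-i)\big\}\,\mathbf 1\{w_{(i)}+w_{(j)}>0\}.
$$
Let $G$ be the sum of the scores over a uniformly random subset of $\{1,\dots,B\}$. Let $\kappa\le N/2$ be an independent random cutoff with $\mathbb P(\kappa<G<N-\kappa)=1-\alpha$.

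To break ties, draw independent $U_j\sim\mathrm{Unif}(-1,1)$. Let $T_\theta$ be $T$ evaluated at the pairs $(\widehat\theta_j-\theta,U_j)$, ordered lexicographically. The signed-rank interval is
$$
\widehat{\mathrm{CI}}^{\mathfrak s}:=\{\theta:\kappa<T_\theta<N-\kappa\}.
$$
KBW write the same set in terms of weighted quantiles of Walsh averages. Their interval under normality is the case of van der Waerden scores.

**Theorem 3.2.** *Let $\pi:=\mathbb P(\theta(P)\notin\widehat{\mathrm{CI}}^{\mathfrak s})$. Then $\pi\le\alpha\prod_j(1+\delta_j)$, and*
$$
\Big|\frac\pi\alpha-1\Big|\le\mathcal E:=(B-1)\Big\{\prod_{j=1}^B(1+\Delta_j)-1-\sum_{j=1}^B\Delta_j\Big\}. \tag{3}
$$
*In particular, with $x:=(B-1)^2\sum_{i<j}\Delta_i\Delta_j$,*
$$
\exp\Big(-\frac{x}{(1-7x/6)_+}\Big)\le\frac\pi\alpha\le e^x. \tag{4}
$$

The proof is in Section S.3. Inequality (4) is Proposition S.3.3 of KBW. The version in their main text follows from $x\le B^4\Delta^2/2$, where $\Delta$ is the average of the $\Delta_j$.

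The leading term of $\mathcal E$ is $x/(B-1)$. Also, the first bound gives asymptotic validity when $B\Delta\to0$, whereas the bound $e^{B^4\Delta^2/2}$ requires $B^2\Delta\to0$.

## 4. Inference for Functionals in $\mathbb R^{\mathcal T}$

Now let the estimators take values in $\mathbb R^{\mathcal T}$, and put $\rho(w):=\sup_{t\in\mathcal T}w(t)$. We adopt the usual measurability convention that random suprema reduce to a countable subset of $\mathcal T$. Let $\vartheta$ be a pilot estimator independent of the $\widehat\theta_j$. For $0\le c\le B$, define
$$
r_c:=\sup_{t\in\mathcal T}\big(\vartheta(t)-\widehat\theta_\cdot(t)\big)_{(c+1)}
\ \le\
R_c:=\big(\rho(\vartheta-\widehat\theta_\cdot)\big)_{(c+1)}.
$$
Order statistics are taken over the batches, and the $(B+1)$-th is $+\infty$. With $c=c^*_{B,\alpha}$, KBW consider
$$
\widehat{\mathrm{CI}}^{\mathfrak m+}:=\{\theta:\rho(\vartheta-\theta)\le r_c\}
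\ \subseteq\
\widehat{\mathrm{CI}}^{\mathfrak m++}:=\{\theta:\rho(\vartheta-\theta)\le R_c\}.
$$
With independent Rademacher signs $\varepsilon_j$, put
$$
\Delta^{\mathfrak m}:=\sup_t\frac1B\sum_j\Big(\tfrac12-\min\big\{\mathbb P(W_j(t)\le0),\,\mathbb P(W_j(t)\ge0)\big\}\Big)_+,
$$
$$
\mathfrak R:=\mathbb E\sup_t\frac1B\sum_j\varepsilon_jW_j(t),
\qquad
\sigma^2:=\sup_t\frac1B\sum_j\mathbb E\,W_j(t)^2 .
$$

**Theorem 4.1.** *The following hold conditionally on $\vartheta$.*

1. *Each of the two sets misses $\theta(P)$ with probability at most $\alpha\exp(2B\Delta^{\mathfrak m})$.*
2. *Fix $c<B$ and $\gamma\in(0,1)$, and put $k:=B-c$. Suppose that $\mathbb P(\rho(-W_j)>Q(\beta))\le\beta$ for all $j$ and all $\beta\in(0,1)$. Then, with probability at least $1-\gamma$,*
$$
R_c\le\rho(\vartheta-\theta(P))+Q\big(\gamma^{1/k}k/(eB)\big).
$$
3. *For the same $c,\gamma,k$, put $\ell:=\log(1/\gamma)$ and $\Gamma:=B(e^{2\ell/k}-1)/\ell$. Then, with probability at least $1-\gamma$,*
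$$
r_c\le\rho(\vartheta-\theta(P))+4\Gamma\,\mathfrak R+2\sigma\sqrt\Gamma .
$$

The proof is in Section S.4. For a randomized cutoff, parts 2 and 3 apply conditionally on its value. Theorem 5.1 of KBW has the larger exponent $4\ell/(k-1)$ in place of $2\ell/k$. Since $\Gamma$ increases with $c$, the bound at $c^*_{B,\alpha/2}$ also covers every smaller cutoff.

KBW also bound the radius of their hunt-and-test set, which uses $c=c^*_{B,\alpha/2}$. By definition, each $\theta$ in that set has a coordinate $t$ with
$$
\rho(\vartheta-\theta)\le2\big(\vartheta(t)-\theta(t)\big)
\quad\text{and}\quad
\theta(t)\ge\big(\widehat\theta_\cdot(t)\big)_{(B-c)}.
$$
Hence $\rho(\vartheta-\theta)\le2r_c$, and part 3 applies. Their comparison of this set with $\widehat{\mathrm{CI}}^{\mathfrak m+}$ should be read with the same cutoff in both sets, which is what their argument gives.

## 5. Conclusions

The three guarantees all follow from comparisons made one batch at a time. First-order multiplicative validity under symmetry needs only monotonicity. Ranks matter only at second order, and there only through pairs of batches. We do not know whether the factor $B-1$ in (3) can be replaced by a constant.

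---

# Supplement

## S.1 Proof of Lemma 2.1 and Theorem 2.2

**The lemma.** Put $m_j:=\mathbb E\psi(V_1,\dots,V_j,L_{j+1},\dots,L_B;\xi)$. Conditioning on every argument except the $j$-th gives
$$
m_j\le a_jm_{j-1}+b_j\le a_j(m_{j-1}+b_j).
$$
Iterating from $j=1$ to $j=B$ proves the lemma.

**Inequality (1).** Fix $\eta>0$. By the definition of $D_j$, there are $L_j\in\mathfrak P$ for which the lemma applies with $\psi=\phi_\alpha$, $V_j=W_j$, $a_j=1$ and $b_j=D_j+\eta$. Since $\mathbb E\phi_\alpha(L)\le\alpha$, letting $\eta\downarrow0$ gives (1).

**Inequality (2).** Take $V_j=\phi_{1/2}(W_j)$, $L_j\sim\mathrm{Bernoulli}(1/2)$ and $\psi=\mathbf 1\{\sum_jv_j>c^*_{B,\alpha}\}$. The only possible sections are $\emptyset$, $\{1\}$ and $\{0,1\}$. The lemma therefore applies with $a_j=\max\{1,2p_j\}$ and $b_j=0$, and $\mathbb E\psi(L)=\alpha$. ∎

## S.2 Proof of Theorem 3.1

Let $\mu_j$ be the law of $W_j$. Split it into even and odd parts, $\mu_j=s_j+d_j$, where
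$$
s_j(C):=\frac{\mu_j(C)+\mu_j(-C)}2,\qquad d_j(C):=\frac{\mu_j(C)-\mu_j(-C)}2 .
$$
Every half-line $H$ and every interval $I$ satisfy
$$
|d_j(H)|\le\delta_j/2,\qquad |d_j(I)|\le\min\{1/2,\delta_j\}=\Delta_j/2. \tag{E.1}
$$

Let $\nu_M$ be the uniform law on $\{M\le|u|\le2M\}$. If $H$ meets $[-M,M]$, then $\nu_M(H)\ge1/2$. If it does not, then $\mu_j(H)\le\mathbb P(|W_j|>M)$. In either case,
$$
\mu_j(H)\le(s_j+\delta_j\nu_M)(H)+\mathbb P(|W_j|>M).
$$
Each section is a disjoint union of at most two half-lines. Hence Lemma 2.1 applies with
$$
L_j\sim\frac{s_j+\delta_j\nu_M}{1+\delta_j},\qquad a_j=1+\delta_j,\qquad b_j=2\,\mathbb P(|W_j|>M).
$$
Each $L_j$ is symmetric, and it is atomless if $W_j$ is. Thus $\mathbb E\psi(L)\le\alpha$. Let $M\to\infty$. ∎

## S.3 Proof of Theorem 3.2

We keep two ideas from KBW: the first-order term cancels under reflection, and rank coefficients are constant on cells. We need the second idea only for two variables.

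**Reductions.** For all small $\eta>0$, the sums and differences of the numbers $W_j+\eta U_j$ have the same signs as those of the lexicographic pairs $(W_j,U_j)$. So $T(W+\eta U)$ eventually equals $T_{\theta(P)}$ as $\eta\downarrow0$. Adding independent symmetric noise does not increase $\delta_j$, and the error bounds are non-decreasing in $\delta_j$. By bounded convergence, we may assume that the $W_j$ are atomless and discard the $U_j$.

By its definition, $T$ is permutation invariant and non-decreasing in each coordinate. Call $w$ *generic* if the $|w_j|$ are distinct and non-zero. For generic $w$ we have the classical identity (Bauer, 1972)
$$
T(w)=\sum_jh\big(\text{rank of }|w_j|\big)\,\mathbf 1\{w_j>0\}. \tag{E.2}
$$
Indeed, if $w_{(j)}<0$, then no $i\le j$ contributes to $T$. If $w_{(j)}>0$ has absolute rank $r$, then the contributing indices are $j-r<i\le j$, and their weights telescope to $h(r)$.

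By (E.2), $T(-w)=N-T(w)$ for generic $w$. Also, $T$ has the law of $G$ under every product of atomless symmetric laws.

Both the first bound and (3) are linear in $(\pi,\alpha)$ once multiplied through by $\alpha$. We may therefore condition on $\kappa$ and let $\alpha$ denote the conditional level. If $\kappa=N/2$, then $\pi=\alpha=1$. Otherwise, put $A:=\{T\ge N-\kappa\}$ and define the polynomial
$$
f(\tau):=\Big(\bigotimes_{j=1}^B(s_j+\tau d_j)\Big)(A),\qquad -1\le\tau\le1 .
$$
Then
$$
\pi=f(1)+f(-1),\qquad \alpha=2f(0).
$$
Each $s_j+\tau d_j$ is a probability law with asymmetry $|\tau|\delta_j$. Theorem 3.1 applies to the test $\mathbf 1_A$ at level $f(0)$. It gives $f(\pm1)\le f(0)\prod_j(1+\delta_j)$, which is the first claim.

**Proof of (3).** By the product rule,
$$
f''(\tau)=\sum_{i\ne j}\mathbb E\big[(d_i\otimes d_j)(K)\big],\qquad K:=\{(u,v):(u,v,w)\in A\},
$$
where $w=(w_k)_{k\ne i,j}$ has independent coordinates with laws $s_k+\tau d_k$. We show that the integrand is rarely non-zero and always small.

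*It is rarely non-zero.* If $K\neq\emptyset$, then by monotonicity $K$ contains $[M,2M]^2$ for all large $M$. This square has mass $1/4$ under $\nu_M\otimes\nu_M$. Since $\nu_M$ is symmetric, Fatou's lemma and Theorem 3.1 give
$$
\mathbb P(K\ne\emptyset)\le4\liminf_{M\to\infty}\mathbb E\big[(\nu_M\otimes\nu_M)(K)\big]\le4f(0)\prod_{k\ne i,j}(1+|\tau|\Delta_k). \tag{E.3}
$$

*It is always small.* Fix a generic $w$. The points $|w_k|$ cut $(0,\infty)$ into $B-1$ open gaps. For distinct $u,v$ in these gaps, put
$$
q(u,v):=\sum_{a,b\in\{\pm1\}}ab\,\mathbf 1_K(au,bv).
$$
By (E.2), $q(u,v)$ depends only on the gaps containing $u$ and $v$ and on whether $u<v$. By permutation invariance, $q(u,v)=q(v,u)$, so the order within a common gap is irrelevant. Thus $q$ depends only on the gaps.

Write $K_u:=\{v:(u,v)\in K\}$. Since $d_j$ is odd and atomless, the function
$$
g(u):=\int_0^\infty q(u,v)\,d_j(dv)=d_j(K_u)-d_j(K_{-u})
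$$
is constant on each gap. The sets $K_{-u}\subseteq K_u$ are upward closed, so their difference is an interval. Hence $|g|\le\Delta_j/2$ by (E.1). Summing over the gaps and using (E.1) for $d_i$, we get
$$
\big|(d_i\otimes d_j)(K)\big|=\Big|\int_0^\infty g(u)\,d_i(du)\Big|\le\frac{(B-1)\Delta_i\Delta_j}4. \tag{E.4}
$$

Put $p(\tau):=\prod_k(1+\tau\Delta_k)$. Multiplying (E.3) by (E.4) and summing over $i\ne j$ gives $|f''(\tau)|\le(B-1)f(0)\,p''(|\tau|)$. By Taylor's formula,
$$
|\pi-\alpha|=\Big|\int_{-1}^1(1-|\tau|)f''(\tau)\,d\tau\Big|\le\alpha(B-1)\{p(1)-p(0)-p'(0)\}=\alpha\mathcal E .
$$

**Deduction of (4).** It suffices to show that $\mathcal E\le e^x-1$ always, and that $\mathcal E\le x$ when $x\le1$. Indeed, $1-x\ge\exp(-x/(1-x))$ for $x<1$, and the lower bound in (4) is zero for $x\ge6/7$.

If $B\le2$, then $\mathcal E=x$. Let $B\ge3$, and let $E_r$ be the $r$-th elementary symmetric polynomial in the $\Delta_j$. Then $\mathcal E=(B-1)\sum_{r\ge2}E_r$ and $x=(B-1)^2E_2$. For $l\ge1$, expanding $E_2^l$ gives $E_{2l}\le E_2^l/l!$, and $\Delta_j\le1$ gives $E_{2l+1}\le(B-2)E_{2l}/3$. Therefore
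$$
\mathcal E\le\frac{B^2-1}3\,(e^{E_2}-1)\le\frac23(B-1)^2(e^{E_2}-1).
$$
The right side is at most $e^x-1$ by convexity. If $x\le1$, then $E_2\le1/4$, so $e^{E_2}-1\le3E_2/2$ and the right side is at most $x$. ∎

## S.4 Proof of Theorem 4.1

The next inequality is known: it is the exponential-moment form of the bound that KBW quote from Massart (2000). Proving deviation bounds from a one-coordinate inequality is a classical strategy (see Maurey, 1991), but we have not seen the following argument elsewhere.

**Lemma S.4.1.** *Let $X_1,\dots,X_B$ be independent random elements of $[0,1]^{\mathcal T}$, and let $Z:=\rho(X_1+\dots+X_B)$. Then $\log\mathbb Ee^{\lambda Z}\le(e^\lambda-1)\,\mathbb EZ$ for all $\lambda>0$.*

*Proof.* Put $\beta:=e^\lambda-1\ge\lambda$. We replace $\lambda$ by $\beta$ one summand at a time. Define
$$
H_j:=\mathbb E\log\mathbb E\Big[\exp\rho\Big(\beta\sum_{i\le j}X_i+\lambda\sum_{i>j}X_i\Big)\,\Big|\,X_1,\dots,X_j\Big].
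$$
The claim is $H_0\le H_B$. Fix $X_1,\dots,X_{j-1}$ and set
$$
F(y):=\log\mathbb E\exp\rho\Big(\beta\sum_{i<j}X_i+y+\lambda\sum_{i>j}X_i\Big),
$$
where the expectation is over $X_{j+1},\dots,X_B$. The function $F$ is convex by Hölder's inequality, and $Y:=F(\lambda X_j)-F(0)$ lies in $[0,\lambda]$. Taking expectations over $X_j$,
$$
\log\mathbb Ee^Y\le\mathbb E(e^Y-1)\le\frac\beta\lambda\,\mathbb EY\le\mathbb EF(\beta X_j)-F(0).
$$
The last two steps use the convexity of the exponential on $[0,\lambda]$ and the convexity of $F$. Adding $F(0)$ and averaging over $X_1,\dots,X_{j-1}$ gives $H_{j-1}\le H_j$. ∎

Now condition on $\vartheta$ and put $u:=\vartheta-\theta(P)$, so that $\vartheta-\widehat\theta_j=u-W_j$. Parts 1 and 2, and the smoothing in part 3, follow KBW.

**Part 1.** Let $c=c^*_{B,\alpha}$ and fix $t$. If $r_c<u(t)$, then more than $c$ of the $W_j(t)$ are positive. By (2) with the test $\mathbf 1\{w(t)>0\}$, this has probability at most $\alpha\exp(2B\Delta^{\mathfrak m})$. Along a sequence with $u(t)\uparrow\rho(u)$, the events $\{r_c<u(t)\}$ increase to the miscoverage event $\{r_c<\rho(u)\}$. The larger set inherits the bound.

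**Part 2.** If $R_c>\rho(u)+Q(\beta)$, then $\rho(-W_j)>Q(\beta)$ for at least $k$ indices $j$. This has probability at most $\binom Bk\beta^k\le(eB\beta/k)^k$, which equals $\gamma$ for $\beta=\gamma^{1/k}k/(eB)$.

**Part 3.** Put $z:=4\Gamma\mathfrak R+2\sigma\sqrt\Gamma$. The cases $z=0$ and $z=\infty$ are trivial. Otherwise, let $\chi(y):=\min\{1,(2y/z-1)_+\}$. This function is $(2/z)$-Lipschitz and satisfies $\mathbf 1\{y>z\}\le\chi(y)\le4y^2/z^2$. If $r_c>\rho(u)+z$, then
$$
Z:=\sup_t\sum_j\chi(-W_j(t))\ge k .
$$

We use the textbook symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Chapters 4 and 6). For independent integrable processes $Y_j$ and an $L$-Lipschitz function $\chi$, they state that
$$
\mathbb E\sup_t\sum_j\big\{\chi(Y_j(t))-\mathbb E\chi(Y_j(t))\big\}\le2L\,\mathbb E\sup_t\sum_j\varepsilon_jY_j(t).
$$
With $Y_j=-W_j$, this gives
$$
\frac\Gamma B\,\mathbb EZ\le\frac{4\Gamma\mathfrak R}z+\Big(\frac{2\sigma\sqrt\Gamma}z\Big)^2\le1,
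$$
because the two fractions are non-negative and sum to one.

Take $\lambda=2\ell/k$, so that $(e^\lambda-1)B/\Gamma=\ell$. Markov's inequality and Lemma S.4.1 give
$$
\mathbb P(Z\ge k)\le\exp\big((e^\lambda-1)\mathbb EZ-\lambda k\big)\le e^{\ell-2\ell}=\gamma .
$$
This completes the proof. ∎
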